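\documentclass[oneside,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ps}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A Short Proof of the CLT for Bulinskaya's Model]
{A Short Proof of the Central Limit Theorem for Costs in
Bulinskaya's Inventory Model with Delivery Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arlotto and Steele gave a central limit theorem for the cost of the mean-optimal
base-stock policy in Bulinskaya's inventory model, where a delivery may be one
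period late. They assumed that the demand density is softly unimodal and has
bounded support. We give a short, elementary proof in which the independent,
identically distributed demands need only have a density and a finite variance,
provided that the holding cost is positive when demand is unbounded. The proof
rests on the observation that the inventory level after ordering never goes up.
This lets one replace the cost by a stationary $1$-dependent sum, which also
identifies the asymptotic variance.
\end{abstract}

\maketitle

\section{How Far Is a Cost from Its Mean?}\label{se:intro}

A decision problem with $n$ periods is usually regarded as solved when one has
found a feasible policy $\pi_n^*$ whose total cost $\C_n(\pi_n^*)$ satisfies
\begin{equation}\label{eq:optimal}
\E[\C_n(\pi_n^*)]\le \E[\C_n(\pi)]\qquad\text{for every feasible policy }\pi .
\end{equation}
The manager who follows $\pi_n^*$ pays the random amount $\C_n(\pi_n^*)$, however,
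and \eqref{eq:optimal} is silent about the fluctuations of that amount.

For the inventory model of \citet{Bul64}, these fluctuations were studied in two
papers. \citet{AS16a} extended the central limit theorem (CLT) of \citet{Dob56}
for non-homogeneous Markov chains, and they deduced that the optimal cost is
asymptotically normal when deliveries are immediate. \citet{AS16b} then treated
random delivery delays. Their argument, the only one we know for that case, has
three parts: the Markov chain CLT, total variation estimates for the transition
kernels, and a variance bound drawn from a martingale of value functions.

Here we give a proof that needs none of the three. It consists of one telescoping
sum, one projection, and the CLT for stationary $1$-dependent sequences.

\subsection{The Model and Its Realized Costs}

The demands $D_1,D_2,\ldots$ are independent, non-negative, and identically
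distributed with a density. Independently of them, one has independent Bernoulli
variables $Y_1,Y_2,\ldots$ with mean $q\in[0,1]$. The order of period $i$ arrives
at once if $Y_i=1$, and otherwise it arrives at the start of period $i+1$. We put
$\F_i=\sigma\{D_j,Y_j:1\le j\le i\}$.

Let $X_i$ be the inventory at the start of period $i$, with negative values
standing for backlog. A feasible policy chooses an $\F_{i-1}$-measurable level
$U_i\ge X_i$ and orders $U_i-X_i$. Thus
\[
X_1=x\qquad\text{and}\qquad X_{i+1}=U_i-D_i ,
\]
where the initial inventory $x\in\R$ is fixed. The unit costs of ordering,
holding, and backlog are $c$, $c_h$, and $c_p$, with $0<c<c_p$ and $c_h\ge0$.
If $L(z)=c_h\max\{z,0\}+c_p\max\{-z,0\}$, then period $i$ costs
\begin{equation}\label{eq:period}
\Ps_i=c(U_i-X_i)+Y_iL(U_i-D_i)+(1-Y_i)L(X_i-D_i),
\end{equation}
and the realized cost of the policy $\pi$ is $\C_n(\pi)=\Ps_1+\cdots+\Ps_n$.

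\subsection{The Mean-Optimal Policy}

We say that $\{\pi_n:n\ge1\}$ is a \emph{monotone base-stock family} if there are
an integer $r\ge0$ and levels
\begin{equation}\label{eq:levels}
0<s_{r+1}\le s_{r+2}\le\cdots,\qquad s=\lim_{k\to\infty}s_k<\infty,
\end{equation}
such that $\pi_n$ follows the rule
\begin{equation}\label{eq:rule}
U_i=\begin{cases}
\max\{X_i,\,s_{n-i+1}\}&\text{if } i\le n-r,\\
X_i&\text{if } i>n-r.
\end{cases}
\end{equation}
\citet{Bul64} showed that the mean-optimal policies form such a family, and this
is how \citet{AS16b} specify the policy in their theorem (with $r=n_0+1$ in their
notation). For completeness, the Appendix verifies that a mean-optimal family of
this form exists whenever $\E[D_1]<\infty$ and either $c_h>0$ or $D_1$ is bounded.

\subsection{A CLT for the Mean-Optimal Cost}

\begin{theorem}[CLT for the Mean-Optimal Cost]\label{th:main}
Suppose that the demand distribution has a density and a finite variance, and let
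$\{\pi_n^*\}$ be a monotone base-stock family that satisfies \eqref{eq:optimal}.
Then $\Var[\C_n(\pi_n^*)]\sim n\sigma^2$, where $\sigma^2\in(0,\infty)$ is given
by \eqref{eq:sigma} below, and
\[
\frac{\C_n(\pi_n^*)-\E[\C_n(\pi_n^*)]}{\sqrt{\Var[\C_n(\pi_n^*)]}}
\Longrightarrow N(0,1)\qquad\text{as }n\to\infty .
\]
\end{theorem}

Theorem 1 of \citet{AS16b} is the same normal law under the further assumptions
that the density has bounded support and is ``softly unimodal.'' Those authors ask
if bounded support can be dispensed with, and Theorem \ref{th:main} shows that a
finite variance is enough.

The plan of comparing a finite-horizon policy in $L^2$ with its limit policy is
borrowed from \citet{AS14}, who used it for the online selection of alternating
subsequences. It is also classical that the cost of a constant base-stock level is
governed by the demand over the delivery lag; see \citet{Ehr84} for random lags.
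What we add is the estimate of Section \ref{se:one} and the non-degeneracy
argument of Section \ref{se:two}. Sections \ref{se:background} and
\ref{se:connect} reduce the theorem to these two steps, and Section
\ref{se:further} compares our argument with the earlier one.

\section{Background on $1$-Dependent Sequences}\label{se:background}

A sequence $\{\xi_i\}$ is \emph{$1$-dependent} if, for each $i$, the collections
$\{\xi_j:j<i\}$ and $\{\xi_j:j>i\}$ are independent. Only neighboring terms can
then be correlated, and $2|\Cov(\xi_i,\xi_{i+1})|\le\Var[\xi_i]+\Var[\xi_{i+1}]$
gives
\begin{equation}\label{eq:three}
\Var\Big[\sum_i\xi_i\Big]\le3\sum_i\Var[\xi_i].
\end{equation}
We also need the following textbook theorem \citep[Theorem 6.4.2]{BD91}.

\begin{theorem}[\citealp{HR48,Dia55}]\label{th:onedep}
Let $\{\xi_i\}$ be strictly stationary and $1$-dependent with finite variance. Put
$S_n=\xi_1+\cdots+\xi_n$ and $\sigma^2=\Var[\xi_1]+2\Cov(\xi_1,\xi_2)$. Then
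$\Var[S_n]/n\to\sigma^2$, and, if $\sigma^2>0$, then
$(S_n-\E[S_n])/\sqrt n\Longrightarrow N(0,\sigma^2)$.
\end{theorem}

This is only a small step from the classical CLT. If one deletes every $\ell$th
summand, then the complete blocks that remain are independent and identically
distributed, while the sum of the deleted terms has variance at most
$n\Var[\xi_1]/\ell$. One lets $n\to\infty$ and then $\ell\to\infty$.

\section{Reducing Theorem \ref{th:main} to Theorem \ref{th:onedep}}\label{se:connect}

Let $D_0$ be one more independent copy of the demand, and for $i\ge1$ set
\[
Z_i=D_i+(1-Y_i)D_{i-1}\qquad\text{and}\qquad W_i(u)=cD_{i-1}+L(u-Z_i).
\]
By \eqref{eq:period}, $W_i(u)$ is the cost of period $i$ when $U_{i-1}=U_i=u$. It
is a function of $(D_{i-1},D_i,Y_i)$, so the sequence $\{W_i(u)\}$ is stationary
and $1$-dependent, and it has finite variance. With $s$ as in \eqref{eq:levels},
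we put $\mu(u)=\E[W_1(u)]$,
\begin{equation}\label{eq:sigma}
S_n=\sum_{i=1}^nW_i(s),\qquad\text{and}\qquad
\sigma^2=\Var[W_1(s)]+2\Cov(W_1(s),W_2(s)).
\end{equation}
The next two sections show that
\begin{equation}\label{eq:twosteps}
\Var[\C_n(\pi_n^*)-S_n]=o(n)\qquad\text{and}\qquad\sigma^2>0 .
\end{equation}
These facts imply Theorem \ref{th:main}. Indeed, the triangle inequality for
standard deviations gives $\Var[\C_n(\pi_n^*)]\sim n\sigma^2$. Moreover, after
centering and division by $\sqrt n$, the variables $\C_n(\pi_n^*)$ and $S_n$
differ by a term that tends to zero in $L^2$, so the normal law follows from
Theorem \ref{th:onedep} and Slutsky's lemma.

\section{Step One: A Telescoping Bound}\label{se:one}

In this section $\{\pi_n\}$ is any monotone base-stock family, optimal or not. We
take $n\ge r+2$, and we write $m=n-r$, $b=\max\{x,s\}$, and $a_i=s_{n-i+1}$ for
$1\le i\le m$. The target $a_i$ is non-increasing in $i$, and $U_i\ge a_i$, so the
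gaps
\[
R_i=U_i-a_{i+1},\qquad 1\le i<m,
\]
are non-negative. Since $U_{i+1}=\max\{U_i-D_i,\,a_{i+1}\}$, we have the key
identity
\begin{equation}\label{eq:key}
U_i-U_{i+1}=\min\{D_i,R_i\}.
\end{equation}
In particular, $b\ge U_1\ge\cdots\ge U_m>0$ and $R_i\le b$. Thus each gap pushes
the level down, and the level can fall by at most $b$ in all.

\begin{lemma}\label{lm:gaps}
If $T=R_1+\cdots+R_{m-1}$ and $\theta=\E[\min\{D_1,b\}]/b>0$, then
$\E[T^2]\le2(b/\theta)^2$.
\end{lemma}

\begin{proof}
Since $0\le R_j\le b$, we have $\min\{D_j,R_j\}\ge R_j\min\{D_j,b\}/b$. The gap
$R_j$ is $\F_{j-1}$-measurable, so \eqref{eq:key} gives
$\E[U_j-U_{j+1}\mid\F_{j-1}]\ge\theta R_j$. We sum over $i\le j<m$ and telescope
to get
\[
\E\Big[\sum_{j=i}^{m-1}R_j\,\Big|\,\F_{i-1}\Big]\le\frac b\theta .
\]
The case $i=1$ says that $\E[T]\le b/\theta$. The usual energy estimate for an
increasing process now gives
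\[
\E[T^2]\le2\sum_{i=1}^{m-1}\E\Big[R_i\sum_{j=i}^{m-1}R_j\Big]
\le\frac{2b}{\theta}\,\E[T]\le\frac{2b^2}{\theta^2}.\qedhere
\]
\end{proof}

\begin{proposition}[Stationary Approximation]\label{pr:approx}
If $\E[D_1^2]<\infty$, then every monotone base-stock family with limit level $s$
satisfies
\[
\E[\C_n(\pi_n)]=n\mu(s)+o(n)\qquad\text{and}\qquad\Var[\C_n(\pi_n)-S_n]=o(n).
\]
\end{proposition}

\begin{proof}
Let $K=c+\max\{c_h,c_p\}$. For $2\le i\le m$, we substitute $X_i=U_{i-1}-D_{i-1}$
in \eqref{eq:period} to find
\[
\Ps_i=c(U_i-U_{i-1})+cD_{i-1}+L\big(Y_iU_i+(1-Y_i)U_{i-1}-Z_i\big).
\]
Both $U_i$ and $U_{i-1}$ lie in $[a_i,\,a_i+R_{i-1}]$, and $L$ is Lipschitz with
constant $\max\{c_h,c_p\}$. Hence $|\Ps_i-W_i(a_i)|\le KR_{i-1}$, and these errors
sum to at most $KT$.

There are only $r+1$ other periods. For these we have $0\le\Ps_1\le K(b+|x|+D_1)$
and $\Ps_i=L(U_m-D_m-\cdots-D_i)$ for $m<i\le n$, so their costs are bounded in
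$L^2$ uniformly in $n$. The same is true of the corresponding terms $W_i(s)$. By
Lemma \ref{lm:gaps}, we therefore have
\[
\C_n(\pi_n)-S_n=\sum_{i=2}^m\eta_i+\Delta_n,\quad\text{where }
\eta_i=W_i(a_i)-W_i(s)\ \text{ and }\ \sup_n\E[\Delta_n^2]<\infty .
\]
The $\eta_i$ are $1$-dependent, and $|\eta_i|\le K(s-s_{n-i+1})$. Since
$s_k\to s$, the bound \eqref{eq:three} and Ces\`aro averaging give
\[
\Big|\E\sum_{i=2}^m\eta_i\Big|\le K\sum_{k=r+1}^{n}(s-s_k)=o(n),\qquad
\Var\Big[\sum_{i=2}^m\eta_i\Big]\le3K^2\sum_{k=r+1}^{n}(s-s_k)^2=o(n).
\]
Both assertions follow.
\end{proof}

\section{Step Two: The Variance Is Positive}\label{se:two}

Here we use optimality. Let $G(u)=\E[L(u-D_1)]$ and $H(u)=\E[L(u-D_0-D_1)]$, so
that
\[
\mu(u)=c\,\E[D_1]+qG(u)+(1-q)H(u).
\]
The function $L$ is convex and Lipschitz, and the demands have a density.
Consequently $G$ and $H$ are continuously differentiable, and
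\begin{equation}\label{eq:derivs}
G'(u)=\E[L'(u-D_1)],\qquad H'(u)=\E[G'(u-D_1)]\le G'(u).
\end{equation}

\begin{lemma}\label{lm:positive}
Under the hypotheses of Theorem \ref{th:main}, one has $\sigma^2>0$.
\end{lemma}

\begin{proof}
We apply Proposition \ref{pr:approx} to $\{\pi_n^*\}$ and to the family with
$r=0$ and constant level $u>0$. By \eqref{eq:optimal} we get $\mu(s)\le\mu(u)$
for all $u>0$. Since $s>0$, this and \eqref{eq:derivs} give
\begin{equation}\label{eq:foc}
qG'(s)+(1-q)H'(s)=\mu'(s)=0,\qquad\text{and hence}\qquad H'(s)\le0 .
\end{equation}

Next we project $S_n$ onto the individual demands, in the manner of
\citet{Haj68}. For $1\le i<n$, the demand $D_i$ enters only $W_i(s)$ and
$W_{i+1}(s)$, and
\begin{align*}
\E[W_i(s)\mid D_i]&=c\,\E[D_1]+qL(s-D_i)+(1-q)G(s-D_i),\\
\E[W_{i+1}(s)\mid D_i]&=cD_i+qG(s)+(1-q)G(s-D_i).
\end{align*}
Thus $\E[S_n\mid D_i]$ differs by a constant from $g(D_i)$, where
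\[
g(t)=ct+qL(s-t)+2(1-q)G(s-t).
\]
The centered projections are mutually orthogonal, so Bessel's inequality gives
$\Var[S_n]\ge(n-1)\Var[g(D_1)]$. It follows that $\sigma^2\ge\Var[g(D_1)]$.

The function $g$ is differentiable except perhaps at $s$, and by
\eqref{eq:derivs} and \eqref{eq:foc} we have
\begin{equation}\label{eq:slope}
\E[g'(D_1)]=c-qG'(s)-2(1-q)H'(s)=c-(1-q)H'(s)\ge c>0 .
\end{equation}
Suppose that $\Var[g(D_1)]=0$, so that $D_1$ lies almost surely in one level set
of $g$. This set has at most countably many isolated points, and $g'$ vanishes at
all of its other points, except perhaps $s$. Since $D_1$ has no atoms, we get
$g'(D_1)=0$ almost surely, which contradicts \eqref{eq:slope}.
\end{proof}

Proposition \ref{pr:approx} and Lemma \ref{lm:positive} give us
\eqref{eq:twosteps}, so the proof of Theorem \ref{th:main} is complete.

\begin{remark}
The sum $S_n$ does not depend on $r$. By Proposition \ref{pr:approx}, the
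conclusions of Theorem \ref{th:main} therefore persist if one increases $r$ to any
other fixed value, so the exact time at which ordering stops is immaterial. On the
other hand, some use of optimality is unavoidable. If $q=1$, $c=c_h$, and
$D_1\le u$ almost surely, then $W_i(u)=c(u+D_{i-1}-D_i)$, and the variance of the
sum of these terms stays bounded.
\end{remark}

\section{Further Connections and an Open Problem}\label{se:further}

The first-order condition \eqref{eq:foc} is the familiar critical fractile
equation
\begin{equation}\label{eq:fractile}
\P(Z_1\le s)=\frac{c_p}{c_h+c_p}.
\end{equation}
It shows one more way in which our proof must differ from the earlier one. In the
arXiv version of \citet{AS16b}, both the ergodic coefficient bound and the variance
bound use the quoted inequality $\P(D_1\le s_\infty)\le c_p/(c_h+c_p)$, where
$s_\infty$ is an upper bound for the levels $s_k$. This inequality can fail when
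$q<1$. For example, take demands that are uniform on $[0,1]$, $q=1/2$, and
$c_p=15c_h$. Then $\P(Z_1\le u)=1-(2-u)^2/4$ for $1\le u\le2$, so
\eqref{eq:fractile} gives $s=3/2$, and $\P(D_1\le s_\infty)=1$. Our proof makes no
use of that inequality, and it confirms their theorem in all such cases.

The Markov chain CLT of \citet{AS16a} applies to many decision problems, while our
argument depends on the monotonicity in \eqref{eq:key}. In return, one gets a
formula for $\sigma^2$ that involves only three demands and two delivery
indicators. It would be interesting to have a rate of convergence as well. The
term $\Delta_n$ in the proof of Proposition \ref{pr:approx} is bounded in $L^2$, so
the natural questions are how fast $s_k$ approaches $s$ and how well one can
control the tails of $\Delta_n$.

\section*{Appendix: The Form of the Optimal Policy}

The following structural result is due to \citet{Bul64}. It is not used in the
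proof of Theorem \ref{th:main}. We include a verification so that the reader can
check that the theorem's policy exists, for unbounded demands as well as bounded
ones.

\begin{proposition}
Suppose that $D_1$ has a density and a finite mean, and that either $c_h>0$ or
$D_1$ is bounded. Then there is a monotone base-stock family with $r\in\{0,1\}$
that satisfies \eqref{eq:optimal}.
\end{proposition}

\begin{proof}
The function $\mu'(u)=(c_h+c_p)\P(Z_1\le u)-c_p$ is continuous and non-decreasing.
It equals $-c_p$ for $u\le0$ and is non-negative for large $u$, so it has a
smallest zero $s^*$. The minimal expected cost $v_k\ge0$ with $k$ periods to go
satisfies $v_0=0$ and the Bellman equation
\[
v_k(z)=(1-q)G(z)-cz+\min_{y\ge z}F_k(y),\qquad
F_k(y)=cy+qG(y)+\E[v_{k-1}(y-D_1)].
\]
Suppose that $F_k'$ exists and is bounded, continuous, and non-decreasing, as is
true of $F_1'=c+qG'$. Since $F_k(y)\ge cy$, the level
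$s_k=\inf\{y:F_k'(y)\ge0\}$ lies in $[-\infty,\infty)$. The minimum is attained at
$y=\max\{z,s_k\}$, and its derivative in $z$ is $\max\{F_k'(z),0\}$. Hence
\begin{equation}\label{eq:recursion}
F_{k+1}'(y)=\mu'(y)+\E\big[\max\{F_k'(y-D_1),0\}\big],
\end{equation}
and $F_{k+1}'$ inherits the same three properties.

By \eqref{eq:recursion} we have $s_k\le s^*$ for $k\ge2$, and $s_1\le s^*$ because
$G'(s^*)\ge\mu'(s^*)=0$. If $y<s_k$, then \eqref{eq:recursion} gives
$F_{k+1}'(y)=\mu'(y)<0$, so $s_{k+1}\ge s_k$. Finally, $F_1'=c-qc_p$ on
$(-\infty,0]$, so $F_2'(0)=-c_p+\max\{c-qc_p,0\}<0$ and $s_2>0$. If $c<qc_p$, then
$s_1>0$ and we take $r=0$. Otherwise $s_1=-\infty$ and we take $r=1$.
\end{proof}

\end{document}
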